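# Matrix completion under a given noise law: sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a bounded low-rank matrix from a random sample of its noisy entries. Klopp determined, without logarithmic loss, how the minimax risk depends on the rank, the dimensions and the sampling probability. Her upper bound is for bounded noise and her lower bound is for Gaussian noise, so the two do not give the risk under any one noise law. We determine this risk, up to absolute constants, for every unimodal law. It is governed by the largest information per binary digit that one noisy observation carries about a uniformly distributed entry. Hellinger distances cannot replace this quantity: two bounded symmetric unimodal laws can define equivalent Hellinger metrics on the model and yet have risks that differ by the logarithm of the dimension.

## 1 Introduction

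In noisy matrix completion one sees a random part of an $m_1\times m_2$ matrix $M_0+E$ and has to estimate $M_0$. We assume that $M_0$ has rank at most $r$ and entries bounded by $a$. For now, let each entry be seen with probability $p$, and put $m=\min(m_1,m_2)$.

Nuclear-norm methods were shown in [9, 11, 16] to have mean squared error of order $r/(pm)$ per entry, up to a factor $\log(m_1+m_2)$. Klopp [10] removed the logarithm with an iterative thresholding algorithm. Liu and Weng [14] later removed it for sampling with replacement and for more general noise.

The dependence on the noise is less well understood. The upper bound of [10] is $(a\vee b)^2r/(pm)$, for noise bounded by $b$. The lower bound is $(a\wedge\sigma)^2r/(pm)$, for Gaussian noise of variance $\sigma^2$. No law satisfies both hypotheses. We therefore ask: *what is the minimax risk for a given noise law, and is it always free of logarithms?* We answer this for all unimodal laws, with no condition on moments, smoothness or symmetry.

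### 1.1 Contributions and related work

Let $\xi$ have the noise law $F$. Let $\Theta$ be uniform on $[0,1]$ and independent of $\xi$, with binary digits $\omega_1,\omega_2,\dots$ Writing $I$ for mutual information, set

$$
D_k=I(\omega_1,\dots,\omega_k\,;\,a\Theta+\xi),\qquad Q=Q(F,a)=\sup_{k\ge1}\frac{D_k}{k}. \tag{1}
$$

Our main result (Theorems 3 and 5) is that for every unimodal $F$, all dimensions, all $1\le r\le m$, all $a>0$ and all $p\le1/2$,

$$
\inf_{\hat M}\sup_{M_0}\frac{\mathbb E\|\hat M-M_0\|_2^2}{m_1m_2}\asymp a^2\min\Big\{1,\frac{r}{pm\,Q(F,a)}\Big\}. \tag{2}
$$

The constants are absolute, so $F$ may vary with the dimensions. For Gaussian noise the factor in front of $r/(pm)$ is $(a\vee\sigma)^2$. For uniform noise on $[-b,b]$ it is $a(a\vee b)$.

One might expect (2) to hold with $Q$ replaced by the squared Hellinger distance between $F$ and its shift by $a$. We show that this is true up to a logarithm (Proposition 4), and that the logarithm is sometimes present and sometimes absent (Theorem 7). Even knowing all Hellinger distances in the model up to constants does not tell which case occurs.

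The closest work on matrices concerns smooth noise. There, Fisher information governs spiked models [13, 18]. Montanari, Ruan and Yan [15] showed that it gives the asymptotic minimax risk in operator norm for fully observed incoherent matrices, and they attain this risk without knowing the noise.

For irregular noise the closest results concern a single location parameter. Compton and Valiant [5, Theorem 1.6] attain the Hellinger two-point bound for every known unimodal density, up to a logarithmic factor in the sample size. Wang and Gao [19] attain it adaptively, without that loss, for symmetric unimodal densities with monotone hazard rate. The general method of Le Cam [12] and Birgé [2] depends only on the Hellinger metric, so by Theorem 7 it cannot give (2).

Several of our tools are borrowed:

- Adding noise before maximizing the likelihood comes from [7].
- Combining tests with a lower bound on the likelihood follows [6].
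- Lemma 8 uses the Gaussian smoothing method of [17].
- Block matrices are used for lower bounds in [4, 10, 11].
- The second moment in Lemma 10 is truncated scale by scale, as is done for multiplicative chaos in [1].

Our result is about the statistical limit. The estimator uses $F$ and an exhaustive search, and we make no claim about polynomial time.

### 1.2 Organisation of the paper

Section 2 gives the model and notation. Section 3 defines the estimator and bounds its risk. Section 4 contains the matching lower bound and its consequences. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Model and sampling scheme

Let $X=M_0+E$, where $E=(\xi_{ij})$ has i.i.d. entries with law $F$, and $M_0$ belongs to

$$
\mathcal A(r,a)=\{B\in\mathbb R^{m_1\times m_2}:\operatorname{rank}B\le r,\ \|B\|_\infty\le a\}.
$$

Let $\eta_{ij}$ be independent Bernoulli variables with means $\pi_{ij}$, independent of $E$. We observe $\Omega=\{(i,j):\eta_{ij}=1\}$ and the entries of $X$ on $\Omega$.

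**Assumption 1.** $F$ is unimodal. That is, it is the sum of a possible atom at a point $x_0$ and a density $f$ that is nondecreasing on $(-\infty,x_0)$ and nonincreasing on $(x_0,\infty)$.

**Assumption 2.** There are $p>0$ and $\mu\ge1$ such that $p\le\pi_{ij}\le\mu p$ for all $i,j$.

Estimators may use $F,a,r,p,\mu$. Ours does not use the individual $\pi_{ij}$. By translation and scaling, **we take $x_0=0$ and $a=1$ in all lemmas, in Algorithm 1 and in all proofs.**

### 2.2 Notation

- $d=m_1+m_2$. The norms $\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ are the Frobenius, nuclear and entrywise maximum norms.
- $c,C$ are positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.
- $T_tg=g(\cdot-t)$.
- For nonnegative integrable functions, $h^2(g_0,g_1)=\int(\sqrt{g_0}-\sqrt{g_1})^2$, and similarly for finite measures. We put $h_g(t)=h(g,T_tg)$.
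- $K(g_0,g_1)=\int\mathsf k(g_0,g_1)$, where $\mathsf k(u,v)=u\log(u/v)-u+v\ge0$.
- $U$ is uniform on $[0,1]$, and $f_k(x)=2^kF([x-2^{-k},x])$ is the density of $\xi+2^{-k}U$.

Given the first $k$ digits of $\Theta$, the variable $\Theta+\xi$ has density $T_\theta f_k$, where $\theta=\sum_{l\le k}\omega_l2^{-l}$. Its marginal density is $f_0$. For $l\le k$, $f_l$ is an average of translates of $f_k$. Note that $0<Q\le\log2$.

We use four standard facts.

**(H1)** $h$ is a metric and $h^2$ is jointly convex. Hence $h_g$ is even and subadditive, and it does not increase when $g$ is convolved with a probability law.

**(H2)** If $u\le\Gamma v$ with $\Gamma\ge1$, then

$$
(\sqrt u-\sqrt v)^2\le\mathsf k(u,v)\le C\log(e\Gamma)(\sqrt u-\sqrt v)^2,\qquad u\log^2\frac uv\le C\log^2(e\Gamma)(\sqrt u-\sqrt v)^2 .
$$

**(H3)** If $Y$ has density $g_\theta$ given $\theta$, then $I(\theta;Y)\le\mathbb EK(g_\theta,g)$ for every density $g$, with equality for the marginal density. By (H2), $I(\theta;Y)\asymp h^2(g_0,g_1)$ when $\theta$ is a fair bit.

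**(H4)** The convolution of a unimodal law with a log-concave density is unimodal (Ibragimov [8]). In particular each $f_k$ is unimodal.

The following lemma is proved in Appendix C.

**Lemma 1.** *(a) If $g$ is a unimodal density, then $h_g$ is nondecreasing on $[0,\infty)$, and for $u>0$,*

$$
\tfrac12\big(1\wedge|t|/u\big)\,h_g(u)\le h_g(t)\le(1+|t|/u)\,h_g(u).
$$

*(b) Under Assumption 1, $\ c\,h_{f_k}^2(1)\le D_k\le Ck\,h_{f_k}^2(1)$ for all $k\ge1$.*

## 3 The smoothed maximum likelihood estimator

### 3.1 Algorithm

Choose $k$ such that $D:=D_k\ge Qk/2$. We add a little noise to the data, so that the likelihood becomes regular while the information in the first $k$ digits is kept. The next lemma, proved in Appendix C, provides this noise.

**Lemma 2.** *Under Assumption 1 there are a random variable $Z$ independent of $\xi$, a number $\tau>0$ and a function $\rho:\mathbb R\to[0,k]$ such that $\xi+Z$ has a positive density $q$ with the following properties.*

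1. *For $|t|\le2$, both $\int q\log(q/T_tq)$ and $\int q\log^2(q/T_tq)$ are at most $C_1^kDt^2$, where $C_1\ge1$ is absolute.*
2. *For all $t$, $\ h_q^2(t)\ge cD\,(t^2\wedge\tau^2)$.*
3. *If $\tau<2$, then $\bar\rho:=\int q\rho\ge D/16$, and $\int(e^\rho-1)\,T_tq\le\bar\rho/32$ for all $|t|\ge\tau$.*

**Algorithm 1.**

1. Add an independent copy of $Z$ to each observed entry. Call the results $Y_{ij}$.
2. Take a maximal $\delta$-separated subset $\mathcal N$ of $\mathcal A(r,1)$ in Frobenius norm, where $\delta^2=rd/(\mu pC_1^kD)$.
3. Output a maximizer $\hat M$ of $\sum_{(i,j)\in\Omega}\log q(Y_{ij}-B_{ij})$ over $B\in\mathcal N$.

The function $\rho$ appears only in the analysis. It gives large weight to residuals that fall in a narrow peak of the noise density. Such residuals carry more evidence than the Hellinger distance records.

### 3.2 Upper bound on the estimation error

**Theorem 3.** *Under Assumptions 1 and 2, for every $M_0\in\mathcal A(r,a)$,*

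$$
\frac{\mathbb E\|\hat M-M_0\|_2^2}{m_1m_2}\le Ca^2\min\Big\{1,\frac{r\log(2\mu)}{pm\,Q(F,a)}\Big\}.
$$

The proof is in Appendix A. No lower bound on the number of observations is needed. The next result, proved in Appendix F, compares $Q$ with more familiar quantities.

**Proposition 4.** *Under Assumption 1, let $\kappa=h_F^2(a)$. Then*

$$
cQ\le\kappa\le CQ\log(2/Q).
$$

*If $F$ has variance $\sigma^2$, then $Q\ge ca^2/(a\vee\sigma)^2$. If $F$ has an atom of mass $\alpha$, then $Q\ge c\alpha$.*

**Remark 1.** The variance bound recovers the rate of [10] for unimodal noise. The last bound concerns data in which a fraction $\alpha$ of the observations is exact. Under uniform sampling it gives risk at most $Ca^2r/(\alpha pm)$, however small $\alpha$ is. This is the rate of noiseless completion from the exact observations, although we are not told which ones they are.

## 4 Minimax lower bounds

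In this section $\pi_{ij}=p\le1/2$ and $1\le r\le m$. Write

$$
\mathcal R(F)=\inf_{\hat M}\ \sup_{M_0\in\mathcal A(r,a)}\frac{\mathbb E\|\hat M-M_0\|_2^2}{m_1m_2}.
$$

**Theorem 5.** *Under Assumption 1,*

$$
\mathcal R(F)\ge ca^2\min\Big\{1,\frac r{pm\,Q(F,a)}\Big\}.
$$

The proof is in Appendix B. Together with Theorem 3 it gives (2). The next two results are derived from (2) in Appendix F.

**Corollary 6.** *For all $a,b,\sigma>0$,*

$$
\mathcal R\big(N(0,\sigma^2)\big)\asymp a^2\wedge\frac{(a\vee\sigma)^2r}{pm},\qquad
\mathcal R\big(\mathrm{Unif}[-b,b]\big)\asymp a^2\wedge\frac{a(a\vee b)\,r}{pm}.
$$

**Remark 2.** For uniform noise, the algorithm of [10] with its recommended threshold is not minimax. Take $m_1=m_2=m$, $pm/\log m\to\infty$ and $b=a\sqrt{pm}$, and let all entries of $M_0$ equal $a$. The threshold is $\lambda=18b\sqrt{2pm}$. By the noise bound in [10], the observed matrix has operator norm at most $\lambda/3+2apm<\lambda$ with probability tending to one. The algorithm then returns zero and has error $a^2$. The minimax risk for $r=1$ is of order $a^2/\sqrt{pm}$.

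We now show that Hellinger distances do not determine the rate. Let $G_b$ have density $b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$. For an integer $n\ge100$, put

$$
F_{n,b}=(1-n^{-3})\,G_b+n^{-3}\,\mathrm{Unif}\big[-\tfrac1{2n},\tfrac1{2n}\big].
$$

These laws are bounded, symmetric and unimodal, so they also satisfy the noise assumption of [10].

**Theorem 7.** *Let $a=1$. Both $F=F_{n,n^2}$ and $F=F_{n,n^3}$ satisfy $h_F^2(t)\asymp n^{-2}(|t|\wedge n^{-1})$ for all $|t|\le2$. However,*

$$
\mathcal R(F_{n,n^2})\asymp1\wedge\frac{r\,n^3\log n}{pm},\qquad \mathcal R(F_{n,n^3})\asymp1\wedge\frac{r\,n^3}{pm}.
$$

**Remark 3.** Entries of two matrices in $\mathcal A(r,1)$ differ by at most $2$, so the two laws define equivalent Hellinger metrics on the whole model. For $m_1=m_2=n^4$, $r=1$ and $p=1/2$, both risks tend to zero and their ratio is of order $\log d$.

**Remark 4.** Unimodality cannot be dropped from (2). If $F$ is uniform on $\{0,a,\dots,na\}$, then $a\Theta+\xi$ determines $\Theta$, so $Q=\log2$. But an observation distinguishes an entry $0$ from an entry $a$ only with probability $1/(n+1)$, and otherwise favours neither. The block construction of Appendix B with these two values gives $\mathcal R(F)\ge ca^2\min\{1,nr/(pm)\}$.

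## Appendix A. Proof of Theorem 3

We need a uniform lower bound for weighted sums of squares. It is proved in Appendix D.

**Lemma 8.** *Let $w_{ij}\in[0,1]$ be independent with mean $\nu$, and let $\varphi:\mathbb R\to[0,1]$ be 1-Lipschitz. Put $\Phi(\Delta)=\sum\varphi^2(\Delta_{ij})$. If $\nu R^2\ge Crd$ with $C$ large enough, then with probability at least $1-C(d/\nu R^2)^2$,*

$$
\sum w_{ij}\varphi^2(\Delta_{ij})\ge\frac{\nu}{16}\Phi(\Delta)
$$

*for all $\Delta$ with $\operatorname{rank}\Delta\le2r$, $\|\Delta\|_2\le2R$ and $\Phi(\Delta)\ge R^2/16$.*

We also use the following covering bound.

**Proposition 9** ([3, Lemma 3.1]). *For $0<\varepsilon\le1$, the matrices of rank at most $r$ and Frobenius norm one have an $\varepsilon$-net of size at most $(9/\varepsilon)^{r(d+1)}$.*

**1.** Let $\zeta_{ij}=\xi_{ij}+Z_{ij}$, which has density $q$. For $B\in\mathcal N$ write $\Delta=B-M_0$, so that $\|\Delta\|_\infty\le2$. The estimator maximizes

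$$
\mathcal L(B)=\sum\eta_{ij}\log\frac{q(\zeta_{ij}-\Delta_{ij})}{q(\zeta_{ij})}.
$$

Fix $R>0$, and put $x=pDR^2/(rd)$ and $y=c_1rd\,x$. Assume $x\ge x_1:=C_0(k+\log\mu)$. The constant $c_1$ will be chosen small, and then $C_0$ large. Let $\mathcal N_R$ be the set of $B\in\mathcal N$ with $R<\|\Delta\|_2\le2R$.

There is $B_0\in\mathcal N$ within distance $\delta$ of $M_0$. By Lemma 2(1), $\mathcal L(B_0)$ has mean at least $-rd$ and variance at most $rd$. Chebyshev's inequality gives

$$
\mathbb P(\mathcal L(B_0)<-y)\le C/x^2. \tag{3}
$$

**2.** Let $\varphi(t)=1\wedge(|t|-\tau)_+$. For $|t|\le2$ we have $t^2\le2(t^2\wedge\tau^2)+8\varphi^2(t)$. So each $B\in\mathcal N_R$ falls in one of two cases.

**Case 1:** $\sum(\Delta_{ij}^2\wedge\tau^2)\ge R^2/4$. By Lemma 2(2),

$$
\mathbb Ee^{\mathcal L(B)/2}=\prod\big(1-\tfrac12\pi_{ij}h_q^2(\Delta_{ij})\big)\le e^{-cpDR^2}.
$$

Hence $\mathbb P(\mathcal L(B)\ge-y)\le e^{-y}$ if $c_1$ is small.

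**Case 2:** $\Phi(\Delta)\ge R^2/16$. This can occur only if $\tau<2$. By independent thinning, construct Bernoulli variables $\eta'_{ij}\le\eta_{ij}$ with mean $p$. Put

$$
S(B)=\sum\eta'_{ij}\,\rho(\zeta_{ij})\,\varphi^2(\Delta_{ij}).
$$

Apply Lemma 8 to $w_{ij}=\eta'_{ij}\rho(\zeta_{ij})/k$. Here $\nu=p\bar\rho/k$, so $\nu R^2\ge rd\,x/(16k)$. We obtain an event $\mathcal E$ of probability at least $1-C(k/x)^2$ on which $S(B)\ge p\bar\rho\,\Phi(\Delta)/16$ for every $B$ in Case 2.

By convexity, $e^{\varphi^2\rho}-1\le\varphi^2(e^\rho-1)$. Since $\varphi(t)=0$ for $|t|\le\tau$, Lemma 2(3) gives

$$
\mathbb Ee^{\mathcal L(B)+S(B)}=\prod\Big(1+p\int\big(e^{\varphi^2(\Delta_{ij})\rho}-1\big)T_{\Delta_{ij}}q\Big)\le e^{p\bar\rho\,\Phi(\Delta)/32}.
$$

For small $c_1$, it follows that

$$
\mathbb P\big(\{\mathcal L(B)\ge-y\}\cap\mathcal E\big)\le e^{y-p\bar\rho\,\Phi(\Delta)/32}\le e^{-y}.
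$$

**3.** The matrices $\Delta$ with $B\in\mathcal N_R$ are $\delta$-separated and have rank at most $2r$. Proposition 9, with a grid for the norm, gives $|\mathcal N_R|\le(CR/\delta)^{4rd}$. Since $(R/\delta)^2=\mu C_1^kx$, this is at most $e^{y/2}$ when $C_0$ is large.

We have $\mathcal L(\hat M)\ge\mathcal L(B_0)$. So (3), step 2 and a union bound yield

$$
\mathbb P(\hat M\in\mathcal N_R)\le C(k/x)^2+e^{-y/2}\le C(k/x)^2 .
$$

Let $R_1^2=x_1rd/(pD)$, and sum over $R=2^lR_1$, $l\ge0$. Then

$$
\mathbb E\|\hat M-M_0\|_2^2\le R_1^2\Big(1+C\sum_{l\ge0}4^{l}16^{-l}\Big)\le\frac{C\log(2\mu)\,rd}{pQ},
$$

where we used $D\ge Qk/2$. Finally, $d/(m_1m_2)\le2/m$ and $\|\hat M-M_0\|_\infty\le2$. ∎

## Appendix B. Proof of Theorem 5

The main step concerns a single parameter. It is proved in Appendix E.

**Lemma 10.** *There are absolute constants $c_0,\delta_0>0$ with the following property. Let Assumption 1 hold and let $NQ\le c_0$. Suppose that, given $\Theta$, we observe a Poisson process with intensity $N\,T_\Theta F$. Then every estimator $\hat\theta$ satisfies $\mathbb P(|\hat\theta-\Theta|\le\delta_0)\le1/2$.*

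Assume $m_2=m$, transposing if necessary. Put

$$
w=\min\big\{\lfloor m/r\rfloor,\ 1\vee\lfloor c_0/(2pQ)\rfloor\big\}.
$$

Choose $r$ disjoint groups of $w$ columns. In row $i$, give all entries of group $l$ the value $\Theta_{il}$, where these variables are independent and uniform on $[0,1]$. Set the other entries to zero. This defines a prior on $\mathcal A(r,1)$. The posterior of $\Theta_{il}$ depends only on the observations in its own $w$ cells.

If $w=1$, the cell is unobserved with probability at least $1/2$. The Bayes risk for $\Theta_{il}$ is then at least $1/24$.

If $w\ge2$, put $N=-w\log(1-p)\le2pw$, so that $NQ\le c_0$. The observations in the $w$ cells can be generated from the process of Lemma 10: assign its points to cells uniformly at random, and keep one random point in each nonempty cell. The Bayes risk for $\Theta_{il}$ is therefore at least $\delta_0^2/2$.

Summing over the $m_1rw$ entries gives $\mathcal R(F)\ge c\,rw/m\ge c\min\{1,r/(pmQ)\}$. ∎

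## Appendix C. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

(a) The sets $A_u=\{\sqrt g>u\}$ are nested intervals, and

$$
\int\sqrt{g\,T_tg}=\int_0^\infty\!\!\int_0^\infty|A_u\cap(A_v+t)|\,du\,dv.
$$

For nested intervals the integrand is nonincreasing in $t\ge0$. So $h_g$ is nondecreasing, and the two inequalities follow from subadditivity.

(b) The chain rule and (H3) give

$$
D_k\ge I(\omega_1;\Theta+\xi\mid\omega_2,\dots,\omega_k)\ge c\,h^2_{f_k}(1/2)\ge c\,h^2_{f_k}(1).
$$

Conversely, $f_0$ is the average of the $2^k$ conditional densities $T_\theta f_k$. Thus $T_\theta f_k\le2^kf_0$ and $h^2(T_\theta f_k,f_0)\le h_{f_k}^2(1)$. Now apply (H2) and (H3). ∎

### Proof of Lemma 2

Let $s=2^{-k}$, and let $g$ be the translate of $f_k$ with mode $0$. Put $A=e^{384}$. For $u=2^{-i}$ with $0\le i\le k$, define

$$
\Lambda=g(u)\vee g(-u),\qquad\Gamma=2^k\wedge(g/\Lambda),\qquad\rho_u=\mathbf 1_{\{\Gamma>A\}}\log\Gamma,
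$$

with $0/0=0$. Then $0\le\rho_u\le k$, and $\rho_u$ vanishes outside $(-u,u)$. Where $\rho_u>0$, we have $\rho_u\ge384$ and $\Lambda e^{\rho_u}\le g$. If $|t|\ge2u$, then $T_tg\le\Lambda$ on $(-u,u)$. Hence

$$
\int(e^{\rho_u}-1)\,T_tg\le\int_{\{\rho_u>0\}}g\le\frac1{384}\int g\rho_u\qquad(|t|\ge2u). \tag{4}
$$

**1.** We claim that, for an absolute constant $C_2$,

$$
D\le C_2\frac{h_g^2(u)}{u^2}+2\int g\rho_u, \tag{5}
$$

and that the last term can be omitted when $u=s$.

Expand $D$ by the chain rule. By (H3) and (H1), digit number $l\le i$ contributes at most

$$
Ch_{f_l}^2(2^{-l})\le Ch_g^2(2^{-l})\le C4^{-l}h_g^2(u)/u^2.
$$

This settles the case $i=k$. For $i<k$, the remaining digits contribute the information about a uniform point $\theta\in s\mathbb Z\cap[0,u)$ in an observation with density $T_\theta g$. We bound it by (H3), with the density

$$
\bar g=\frac15\Big(\mathbb E_\theta T_\theta g+\sum_{l=-1}^2T_{lu}g\Big).
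$$

For each such $\theta$ we have $5\bar g(x+\theta)\ge g(x)\wedge\Lambda$. Indeed, for $x\ge u$ use $l=1$, and for $x\le-u$ use $l=0$. For $|x|<u$, the four points $x+\theta-lu$ include one in $[0,u]$ and one in $[-u,0]$. The first term of $\bar g$ also gives $5\bar g(x+\theta)\ge2^{-k}g(x)$. Therefore

$$
g(x)/\bar g(x+\theta)\le5\,(1\vee\Gamma(x)).
$$

Where this ratio is at most $5A$, apply (H2). Elsewhere $\Gamma>A$, and $\mathsf k(g(x),\bar g(x+\theta))\le g\log(5\Gamma)\le2g\rho_u$. Also $h^2(T_\theta g,\bar g)\le h_g^2(2u)\le4h_g^2(u)$. Thus $K(T_\theta g,\bar g)\le Ch_g^2(u)+2\int g\rho_u$, which proves (5).

**2.** Now let $u$ be the largest of $1,\frac12,\dots,s$ for which $C_2h_g^2(u)/u^2\ge D/2$. The value $s$ qualifies, by step 1. Put $\tau=4u$.

If $u=1$, take $\rho=0$. Otherwise take $\rho=\rho_{2u}$. In that case (5), applied at $2u$, gives

$$
\int g\rho\ge D/4. \tag{6}
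$$

**3.** Let $s'=2^{-Jk}$, where $J$ is a large absolute integer. Let $g_1$ be the convolution of $g$ with the Laplace density $e^{-|x|/s'}/(2s')$. Let $q$ be the convolution of $g_1$ with the uniform density on $[0,s']$. Then $q$ is positive and unimodal, and it is the density of a variable $\xi+Z$.

The density $f_k$ is an average of $s/s'$ consecutive translates of $f_{Jk}$. It shares all but one of them with $T_{s'}f_k$. By joint convexity and Lemma 1,

$$
h_g^2(s')\le\frac{s'}s\,h^2_{f_{Jk}}(s)\le C\frac{s'}s\,QJk\le CJ\,2^{-(J-1)k}D.
$$

By convexity and Lemma 1(a), $h^2(q,g)\le Ch_g^2(s')$. So for any prescribed absolute $\varepsilon\in(0,1)$ we can fix $J$ such that

$$
h_g^2(s')\vee h^2(q,g)\le\varepsilon\,4^{-k}D. \tag{7}
$$

**4.** We verify the three properties.

*Property 1.* The functions $\log g_1$ and $\log q$ are $1/s'$-Lipschitz. Moreover

$$
q'(x)=\frac{g_1(x)-g_1(x-s')}{s'},\qquad q(x)\ge e^{-1}\big(g_1(x)\vee g_1(x-s')\big).
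$$

Hence $\int(q')^2/q\le Ch_{g_1}^2(s')/s'^2\le CD/s'^2$. This gives $h_q^2(t)\le CDt^2/s'^2$. For $|t|\le2$ we have $q/T_tq\le e^{2/s'}$. By (H2), both integrals are at most $CDt^2/s'^4\le C_1^kDt^2$.

*Property 2.* We have $h_g^2(u)\ge Du^2/(2C_2)$ and $u\ge2^{-k}$. For small $\varepsilon$, (7) gives $h_q(u)\ge h_g(u)-2h(q,g)\ge h_g(u)/2$. Now apply Lemma 1(a) to $q$.

*Property 3.* If $0\le\psi\le2^k$, the triangle inequality in $L_2$ and (7) give

$$
\Big|\Big(\int\psi\,T_tq\Big)^{1/2}-\Big(\int\psi\,T_tg\Big)^{1/2}\Big|\le\sqrt{\varepsilon D}.
$$

Take $\psi=\rho$ and $t=0$. By (6), for small $\varepsilon$, we get $\bar\rho\ge\frac14\int g\rho\ge D/16$. Next take $\psi=e^\rho-1$ and $|t|\ge\tau$. By (4) at $2u$ and (6),

$$
\int(e^\rho-1)\,T_tq\le\frac2{384}\int g\rho+2\varepsilon D\le\frac1{128}\int g\rho\le\frac{\bar\rho}{32}.\qquad∎
$$

## Appendix D. Proof of Lemma 8

Put $\varepsilon=2^{-14}$ and $v=\varepsilon R/(d\sqrt r)$. Let $\gamma$ be the law of a pair $(A,B)\in\mathbb R^{m_1\times2r}\times\mathbb R^{m_2\times2r}$ with independent $N(0,v)$ entries. Define

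$$
H(A,B)=\sum\big(\tfrac\nu2-w_{ij}\big)\varphi^2\big((AB^T)_{ij}\big),\qquad W_0=\log\int e^H\,d\gamma .
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{W_0}\le1$.

Let $W_1,\dots,W_d$ be the row and column sums of $(w_{ij})$, each minus $2\nu d$. Since $e^x\le1+2x$ on $[0,1]$, these also satisfy $\mathbb Ee^{W_l}\le1$. Therefore $W=\sum_{l=0}^d(W_l)_+$ satisfies $\mathbb EW^2\le2(d+1)^2$.

Take any $\Delta$ as in the lemma. Write $\Delta=AB^T$ with $\|A\|_2^2=\|B\|_2^2=\|\Delta\|_*\le3\sqrt rR$. Add independent $N(0,v)$ variables to the entries of $A$ and $B$, obtaining $\tilde A,\tilde B$ and $\tilde\Delta=\tilde A\tilde B^T$. Let $\tilde{\mathbb E}$ denote expectation over this perturbation.

The law of $(\tilde A,\tilde B)$ has Kullback divergence at most $3rd/\varepsilon$ from $\gamma$. The variational formula for this divergence gives

$$
\tilde{\mathbb E}H(\tilde A,\tilde B)\le3rd/\varepsilon+W_0. \tag{8}
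$$

Let $A_i$ and $B_j$ denote rows. Then $e_{ij}:=\tilde{\mathbb E}(\tilde\Delta_{ij}-\Delta_{ij})^2=x_i+y_j$, where $x_i=v|A_i|^2+rv^2$ and $y_j=v|B_j|^2+rv^2$. We have $\sum x_i+\sum y_j\le7\varepsilon R^2/d$. Using $e_{ij}\wedge1\le(x_i\wedge1)+(y_j\wedge1)$, we get

$$
\sum e_{ij}\le7\varepsilon R^2,\qquad\sum w_{ij}(e_{ij}\wedge1)\le14\varepsilon\nu R^2+\sum_{l\ge1}(W_l)_+ .
$$

The assumptions on $\varphi$ imply

$$
\tfrac12\varphi^2(\Delta_{ij})-e_{ij}\le\tilde{\mathbb E}\varphi^2(\tilde\Delta_{ij})\le2\varphi^2(\Delta_{ij})+2(e_{ij}\wedge1).
$$

Substituting in (8),

$$
\sum w_{ij}\varphi^2(\Delta_{ij})\ge\frac\nu8\Phi(\Delta)-16\varepsilon\nu R^2-\frac{3rd}{2\varepsilon}-W.
$$

Suppose $W\le2^{-9}\nu R^2$ and $\nu R^2\ge Crd$. Then the three subtracted terms total at most $2^{-8}\nu R^2\le\nu\Phi(\Delta)/16$. The variable $W$ does not depend on $\Delta$, so Markov's inequality for $W^2$ completes the proof. ∎

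## Appendix E. Proof of Lemma 10

**1. A reference density.** Put $\ell=F([-1,1])>0$. Unimodality gives $f_0\le\ell$. Let $g$ be the convolution of $f_0$ with the uniform density on $[-3,3]$. Then $g(y)\ge F([y-3,y+2])/6$. Consequently, for $\theta\in[0,1]$,

$$
\ell/6\le g\le\ell\ \text{ on }[-1,2],\qquad g(x+\theta)\ge(f(x)\wedge\ell)/6\ \text{ for all }x. \tag{9}
$$

We have $g'(y)=(f_0(y+3)-f_0(y-3))/6$. By (9) and the Cauchy–Schwarz inequality, the oscillation of $\sqrt g$ on $[-1,2]$ is at most $Ch_{f_0}(6)\le Ch_{f_1}(1)\le C\sqrt Q$.

Also, $g$ is a mixture of translates of $f_k$ by amounts in $[-3,4]$. Lemma 1 therefore gives

$$
h^2(T_\theta f_k,g)\le CQk\qquad(k\ge1,\ \theta\in[0,1]). \tag{10}
$$

**2. Cutting off the peak.** For $k\ge1$ put $t=2^{-k}$, $s=t/2$, and

$$
\Lambda_k=f(t)\vee f(-t),\qquad\phi_k=f\wedge\Lambda_k,\qquad\beta_k=1-\int\phi_k .
$$

The functions $\phi_k$ increase with $k$, and $\phi_k=f$ outside $(-t,t)$. For almost every $x$,

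$$
\min_{|l|\le6}f_{k+1}(x+ls)\le\phi_k(x)\le\max_{|l|\le6}f_{k+1}(x+ls), \tag{11}
$$

where $l$ ranges over integers. For $|x|\ge t$, this follows by comparing $f(x)$ with its averages on $[x-s,x]$ and $[x,x+s]$. For $|x|<t$, the value $\phi_k(x)$ lies between $f(t)$ and $f(-t)$. Each of $[-2t,-t]$, $[-t,0]$, $[0,t]$, $[t,2t]$ contains a cell of the grid $x+s\mathbb Z$. The outer cells give the lower bound and the inner cells give the upper bound.

By (11) and Lemma 1, $h^2(\phi_k,f_{k+1})\le\sum_{|l|\le6}h^2_{f_{k+1}}(ls)\le CQk$. With (10), this gives

$$
h^2(T_\theta\phi_k,g)\le CQk\qquad(\theta\in[0,1]). \tag{12}
$$

On one of the intervals $(0,t)$ and $(-t,0)$ we have $\phi_k=\Lambda_k$. So (12) and the oscillation bound imply that, for an absolute $C_3\ge1$,

$$
\big(\sqrt{\Lambda_k}-\sqrt{g(y)}\big)^2\le C_3Qk2^k\qquad(y\in[-1,2]). \tag{13}
$$

Let $\psi$ be the convolution of $\phi_k$ with the uniform density on $[0,s]$. The difference $f_{k+1}-\psi$ is nonnegative, has integral $\beta_k$, and vanishes outside $[-t,2t]$. Moreover $\psi\le\Lambda_k$, and $h^2(f_{k+1},\psi)\le CQk$ by (10) and (12). The Cauchy–Schwarz inequality on $[-t,2t]$ yields

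$$
\beta_k^2\le CQk\,(\beta_k+t\Lambda_k). \tag{14}
$$

Next let $\Psi(u)=\mathsf k(u,\ell)\mathbf 1_{\{u\ge\ell\}}$, a nondecreasing convex function. If $v\le\ell$, then $\mathsf k(u,v)\ge\Psi(u)$. Since $f_0\le\ell$, the equality case of (H3) gives

$$
\int\Psi(f_k)\le D_k. \tag{15}
$$

By (11), it follows that $\int\Psi(\phi_k)\le13D_{k+1}$.

By (9), the ratio $\phi_k(x)/g(x+\theta)$ is at most $6(1\vee\phi_k(x)/\ell)$. Where it is at most $6e^2$, use (H2) and (12). Elsewhere $\phi_k>e^2\ell$, and $\mathsf k(\phi_k(x),g(x+\theta))\le\phi_k\log(6\phi_k/\ell)\le4\Psi(\phi_k)$. Hence

$$
K(T_\theta\phi_k,g)\le CQk. \tag{16}
$$

**3. The last scale.** Let $\mathcal K$ be the set of $k\in\{1,2,4,8,\dots\}$ with $24C_3Qk2^k\le\ell$. It is a finite initial segment of this sequence, possibly empty. Let $k_*$ be the first term outside $\mathcal K$, and put $\bar k=4k_*$. We claim that

$$
\beta_{\bar k}\le CQ. \tag{17}
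$$

If $\beta_{\bar k}\le3e\,\ell\,4^{-k_*}$, this follows from $\ell<24C_3Qk_*2^{k_*}$. Otherwise let $t=2^{-\bar k}$. The density $f_{\bar k+1}$ has mass at least $\beta_{\bar k}$ on $[-t,2t]$. By (15) and Jensen's inequality,

$$
2Q\bar k\ge D_{\bar k+1}\ge3t\,\Psi\Big(\frac{\beta_{\bar k}}{3t}\Big)\ge\beta_{\bar k}\Big(\log\frac{\beta_{\bar k}}{3t\ell}-1\Big)\ge\beta_{\bar k}\,\frac{\bar k\log2}2 .
$$

This proves (17).

Let $P_\theta$ be the law of the Poisson process with intensity $NT_\theta\phi_{\bar k}$. The observed process is the sum of this process and an independent one, which is nonempty with probability at most $N\beta_{\bar k}\le Cc_0$. We may therefore work under $P_\theta$, at a cost of $Cc_0$ in probability.

**4. Likelihood ratios.** Let $P_*$ be the Poisson law with intensity $Ng$. Put

$$
L_k(\theta)=\exp\Big(-N\int(\phi_k-g)\Big)\prod_y\frac{\phi_k(y-\theta)}{g(y)},
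$$

where $y$ runs over the points of the process. By (9), $P_\theta\ll P_*$, with density $L_{\bar k}(\theta)$. Define the event

$$
\mathcal G_\theta=\big\{L_k(\theta)\le e^{20}2^{k/4}\text{ for all }k\in\mathcal K\big\}\cap\big\{L_{\bar k}(\theta)\le e^{20}2^{k_*/4}\big\}.
$$

We show that it is likely under $P_\theta$.

Fix $k\in\mathcal K$. Write $\lambda(x)=\log(\phi_k(x)/g(x+\theta))$ and $\chi=\phi_{\bar k}-\phi_k\ge0$. Where $\chi>0$, we have $|x|<2^{-k}$ and $\phi_k=\Lambda_k$.

By (9) and (13), $\Lambda_k/g\in[1/4,9/4]$ on $[-1,2]$. In particular $0<\Lambda_k\le3\ell$, so $e^\lambda\le18$ everywhere. From (13), (14) and the definition of $\mathcal K$ we also get

$$
|\lambda|\le C\sqrt{Qk2^k/\ell}\le C\ \text{ on }\{\chi>0\},\qquad\int\chi\le\beta_k\le C\sqrt{Qk2^{-k}\ell}.
$$

Thus $\int\chi(|\lambda|+\lambda^2)\le CQk$.

Under $P_\theta$, the mean and variance of $\log L_k(\theta)$ are

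$$
N\Big(K(T_\theta\phi_k,g)+\int\chi\lambda\Big)\qquad\text{and}\qquad N\int(\phi_k+\chi)\lambda^2 .
$$

By (H2) and (12), both are at most $CNQk\le Cc_0k$. For small $c_0$, Chebyshev's inequality shows that the condition at level $k$ fails with probability at most $Cc_0/k$. These bounds are summable over powers of two.

For the last condition, (16) and the inequality $x\log(1/x)\le1$ give $E_\theta(\log L_{\bar k}(\theta))_+\le1+Cc_0k_*$. We apply Markov's inequality and add the bounds, obtaining

$$
P_\theta(\mathcal G_\theta^c)\le\tfrac1{20}+Cc_0. \tag{18}
$$

**5. The second moment.** For $k\in\mathcal K$, with $\chi$ as above, we have $L_{\bar k}(\theta)=L_k(\theta)V$, where

$$
V=e^{-N\int\chi}\prod_y\big(1+\chi(y-\theta)/\Lambda_k\big).
$$

Suppose $|\theta-\theta'|\ge2^{1-k}$. Wherever $\chi(x)>0$, unimodality gives $\phi_{\bar k}(x+\theta-\theta')\le\Lambda_k$. Hence

$$
E_{\theta'}V=\exp\Big(N\int\chi(x)\Big[\frac{\phi_{\bar k}(x+\theta-\theta')}{\Lambda_k}-1\Big]dx\Big)\le1 .
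$$

Put $\tilde L(\theta)=L_{\bar k}(\theta)\mathbf 1_{\mathcal G_\theta}$. We have shown that $E_*\tilde L(\theta)\tilde L(\theta')\le E_{\theta'}\tilde L(\theta)\le e^{20}2^{k/4}$ for such pairs. For all pairs, the same expectation is at most $e^{20}2^{k_*/4}$.

Given $u=|\theta-\theta'|\in(0,1]$, let $k$ be the least power of two with $k\ge\log_2(2/u)$. Then $k\le2\log_2(2/u)$. Either $k\in\mathcal K$ or $k_*\le k$, and in both cases

$$
E_*\tilde L(\theta)\tilde L(\theta')\le e^{20}\sqrt{2/|\theta-\theta'|}.
$$

Two points within $\delta_0$ of $\hat\theta$ are within $2\delta_0$ of each other. So the Cauchy–Schwarz inequality gives

$$
\Big(E_*\int_0^1\mathbf 1_{\{|\hat\theta-\theta|\le\delta_0\}}\tilde L(\theta)\,d\theta\Big)^2\le\iint_{|\theta-\theta'|\le2\delta_0}E_*\tilde L(\theta)\tilde L(\theta')\,d\theta\,d\theta'\le8e^{20}\sqrt{\delta_0}.
$$

Together with step 3 and (18), this yields

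$$
\mathbb P(|\hat\theta-\Theta|\le\delta_0)\le\tfrac1{20}+Cc_0+C\delta_0^{1/4}.
$$

The right side is at most $1/2$ when $c_0$ and $\delta_0$ are small. ∎

## Appendix F. Proofs of Proposition 4, Corollary 6 and Theorem 7

### Proof of Proposition 4

Lemma 1(b) and (H1) give $D_k\le Ck\kappa$, so $Q\le C\kappa$.

For the converse we use steps 2 and 3 of Appendix E, which do not involve $N$. We have $h^2(F,\phi_{\bar k})\le\beta_{\bar k}\le CQ$. By (12) at $\theta=0$ and $\theta=1$, it follows that $\kappa\le CQk_*$. Either $k_*=1$, or $k_*/2\in\mathcal K$ and hence $2^{k_*/2}\le1/Q$. In both cases $k_*\le C\log(2/Q)$.

An atom has mass at most $\beta_{\bar k}$, so (17) gives $Q\ge c\alpha$.

Finally, let $F$ have variance $\sigma^2$, and let $z$ be the mean of $f_1$. The Cauchy–Schwarz inequality gives

$$
1=\int(x-z)(T_1f_1-f_1)\,dx\le C\,h_{f_1}(1)\sqrt{1+\sigma^2}.
$$

By Lemma 1(b), $Q\ge D_1\ge c/(1+\sigma^2)$. ∎

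### Proof of Corollary 6

For Gaussian noise, $\kappa=2(1-e^{-1/(8\sigma^2)})$. Proposition 4 then gives $Q\asymp1\wedge\sigma^{-2}$.

For uniform noise, $\kappa=2\wedge b^{-1}$. The density $T_1f_1$ vanishes below $1-b$, so

$$
h_{f_1}^2(1)\ge\mathbb P(\xi+U/2<1-b)\ge1\wedge(4b)^{-1}.
$$

By Lemma 1(b) and Proposition 4, $Q\asymp1\wedge b^{-1}$. Now apply (2). ∎

### Proof of Theorem 7

**1.** The square root of the density of $G_b$ has a derivative of squared $L_2$ norm $\pi^2/(4b^2)$. By joint convexity, for $b\ge n^2$ and $|t|\le2$,

$$
h_F^2(t)\le\frac{\pi^2t^2}{4b^2}+2n^{-3}(n|t|\wedge1)\le Cn^{-2}(|t|\wedge n^{-1}).
$$

For $t>0$, consider the interval with left end $-1/(2n)$ and length $(t\wedge n^{-1})/2$. On it, $f-T_tf\ge n^{-2}$ and $f\le2n^{-2}$. This gives the matching lower bound. In particular $\kappa\asymp n^{-3}$ for both laws.

**2.** Let $b=n^3$, so that $\ell\le3n^{-3}$. Take $k=\lceil\log_2(2n)\rceil$. Then $f_k\ge n^{-2}$ on an interval of length $1/(2n)$. By (15),

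$$
D_k\ge\tfrac12n^{-3}\big(\log(n/3)-1\big).
$$

So $Q\ge cn^{-3}$. Since $Q\le C\kappa$, we get $Q\asymp n^{-3}$.

**3.** Let $b=n^2$. Now $f\le C\ell$, so (9) gives $T_\theta f\le Cg$ for $\theta\in[0,1]$. Also $h^2(T_\theta f,g)\le h_f^2(4)\le16\kappa$. By (H2) and (H3),

$$
D_k\le I(\Theta;\Theta+\xi)\le Cn^{-3}\qquad\text{for all }k. \tag{19}
$$

The narrow component of $F$ contributes to $f_k$ a function with integral $n^{-3}$ and height at most $2^kn^{-3}$. This function is supported in $[-1,1]$, where the other component of $f_k$ is at least $cn^{-2}$. Removing it therefore moves $f_k$ by at most $C2^kn^{-4}$ in squared Hellinger distance. Since $h_{G_b}^2(1)\le Cn^{-4}$, Lemma 1(b) gives

$$
D_k/k\le C2^kn^{-4}. \tag{20}
$$

Use (20) when $2^k\le\sqrt n$, and (19) otherwise. This gives $Q\le Cn^{-3}/\log n$. The reverse inequality follows from $\kappa\le CQ\log(2/Q)$. Now apply (2) to both laws. ∎
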